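# The Leading Constant of the Minimax Regret in Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of stochastic bandits with $K$ arms and $T$ rounds. Its order $\sqrt{KT}$ is classical, but the constants in the known upper and lower bounds are far apart. We prove that the minimax regret is $(c_*+o(1))\sigma\sqrt{KT}$ whenever $K\to\infty$ and $T/K\to\infty$. The constant $c_*$ is the same for Gaussian, $\sigma$-sub-Gaussian, Bernoulli and $[0,1]$-valued rewards, with $\sigma=1/2$ in the last two cases. We identify it as the limit of the values of explicit finite search games and show that $0.90<c_*<1.06$. The upper estimate comes from a one-line index policy. For the simple regret, we obtain the constant in closed form: the minimax value is $(1+o(1))\sigma\sqrt{K/(eT)}$.

## 1 Introduction

A stochastic bandit has $K$ arms, and arm $i\in[K]$ yields independent rewards from an unknown distribution in a class $\mathcal P$, with mean $\mu_i\in[0,1]$. In each of $T$ rounds, the learner pulls an arm $I(t)$ and sees its reward. With $\mu^*=\max_i\mu_i$, the minimax regret is

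$$
R(K,T)=\inf_{\text{algorithms}}\ \sup_{\mathcal P^K}\ \mathbb E\sum_{t=1}^T(\mu^*-\mu_{I(t)}).
$$

The learner may instead be judged by one arm $\hat I$ that it recommends after round $T$. The minimax simple regret $r(K,T)$ is defined in the same way from $\mathbb E[\mu^*-\mu_{\hat I}]$. In both problems, the learner knows $K$, $T$ and $\mathcal P$, and may randomize.

### 1.1 Minimax optimality beyond the order

In prediction with expert advice, the minimax regret is asymptotic to $\sqrt{(T/2)\log K}$ for many experts and a long horizon (Cesa-Bianchi et al., 1997). Stochastic bandits have lacked a corresponding statement.

For rewards in $[0,1]$, the classical lower bound on $R(K,T)/\sqrt{KT}$ is $1/20$ (Auer et al., 2002). Cesa-Bianchi and Lugosi (2006, Chapter 6) give about $0.136$. The smallest upper bound we know of is $\sqrt2$, inherited from adversarial bandits (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019). For unit-variance Gaussian rewards, the textbook constants are $1/27$ and $39$ (Lattimore and Szepesvári, 2020). To our knowledge, it has been open whether the ratio converges, and whether Gaussian and Bernoulli bandits share a limit after scaling.

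A normal approximation alone does not answer these questions. It incurs an error on each arm, and the sum of these errors need not vanish when $K$ grows. Nor does it relate problems with different numbers of arms.

### 1.2 Contributions

We let $K$ and $T/K$ tend to infinity at arbitrary relative speeds.

- We define finite search games with values $c_k$. The normalized minimax regret is asymptotically at least $c_k-O(1/k)$ (Theorem 2).
- We convert an optimal search strategy into a bandit algorithm with normalized regret at most $c_k+O(1/k)$ (Theorem 5). Hence the minimax constant $c_*$ exists, is computable, and is common to the standard reward classes (Theorem 6).
- We show that $0.90<c_*<1.06$ (Theorems 1 and 7). For rewards in $[0,1]$, the minimax regret eventually lies between $0.45\sqrt{KT}$ and $0.53\sqrt{KT}$.
- We prove that the minimax constant of the simple regret is exactly $e^{-1/2}$ (Theorem 8).

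We do not obtain a closed form for $c_*$, and the algorithm that approaches it is impractical. The index policy of Theorem 7 is easy to implement and is asymptotically within 18% of optimal. Appendix A lists the notation, and Appendix B contains the proofs.

### 1.3 Related work

Constants for two-armed bandits have been studied since Vogel (1960); see also Bather (1983) and Kolnogorov (2011). Kuang and Wager (2024) and Adusumilli (2025) develop diffusion limits, and the latter reduces local asymptotic risk to a Gaussian problem. These works keep $K$ fixed. Bonald and Proutière (2013) obtain a sharp constant for infinitely many arms drawn from a known prior. For the worst case over $K$ arms, MOSS attains the optimal order (Audibert and Bubeck, 2009), and Ji et al. (2026) study the order when several arms are optimal.

For the simple regret, see Bubeck et al. (2011). The closest result on constants is by Hassidim et al. (2020). They find an $\varepsilon$-optimal arm with probability $1-\delta$ using about $K\log(1/\delta)/(2\varepsilon^2)$ pulls, when $\delta$ is small and $K$ is large. The simple regret is governed by error probabilities bounded away from zero.

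Several of our tools are known. Theorem 1 uses the divergence argument of Garivier et al. (2019). Bonuses inversely proportional to the number of pulls appear in Simchi-Levi et al. (2022). Conditioning on the lowest index of the best arm is part of the analysis of MOSS. Lai et al. (2011) search many streams with sequential tests, and Tal and Vardy (2013) approximate a channel by a more informative finite one. Komiyama et al. (2022) pay for a stock of unopened samples and squeeze a minimax value with a sequence of batched games, in their case for error exponents in best arm identification.

## 2 Minimax optimal constant

Fix $\sigma>0$. We assume that every distribution in $\mathcal P$ is $\sigma$-sub-Gaussian and that one of the following holds:

- $\mathcal P$ contains $\mathcal N(\mu,\sigma^2)$ for all $\mu\in[0,1]$.
- $\sigma=1/2$ and $\mathcal P$ contains all Bernoulli distributions.

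Put $n=T/K$. We divide each reward by $\sigma\sqrt n$ and let a pull last for *time* $1/n$. After time $s$ on arm $i$, its rewards sum to $\theta_is+W_i(s)$, where $\theta_i=\sqrt n\,\mu_i/\sigma$ is its *drift* and $W_i$ is a centered random walk. The total time is $K$, and time divided by $K$ is called a *share*. Let $\theta^*=\max_i\theta_i$ and $\Delta_i=\theta^*-\theta_i$. If arm $i$ receives time $s_i$, the *normalized regret* is

$$
\frac{1}{\sigma\sqrt{KT}}\,\mathbb E\sum_{t=1}^T(\mu^*-\mu_{I(t)})=\frac1K\,\mathbb E\sum_i\Delta_is_i .
$$

Prescribed durations are rounded to whole pulls.

The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. A term $o(1)$ vanishes as $K,n\to\infty$ with all other parameters fixed, uniformly over bandit instances.

### 2.1 Regret with a single needle

The simplest hard instance has one good arm, a *needle*, among identical arms.

**Theorem 1** (Single-needle bounds). We have

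$$
\liminf\frac{R(K,T)}{\sigma\sqrt{KT}}\ge\max_{h>0}\frac{2(1-e^{-h^2/2})}{h}>0.902,
\qquad
\liminf\frac{r(K,T)}{\sigma\sqrt{K/T}}\ge e^{-1/2}.
$$

### 2.2 Regret with several needles

In general, the inferior arms have different drifts, and a learner that finds a needle must decide whether to look for a better one. The following game captures both features. For a large integer $k$, set

$$
M=k^3,\quad m=k^4,\quad L=k^7,\quad d=Lm,\quad B=k^{11},\quad J=k4^k,\quad \eta=8^{-k}.
$$

Let $\mathcal Y$ be the partition of $[-1/\eta,1/\eta)$ into intervals of length $\eta$, called *symbols*. For $|\theta|\le M$, let $p_\theta$ be the law of the symbol containing an $\mathcal N(\theta/m,1/m)$ variable, conditioned on that variable lying in $[-1/\eta,1/\eta)$. For a word $v$ over $\mathcal Y$, let $p_\theta(v)$ be the product of the probabilities of its symbols. A word of length $d$ is a *box*.

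Fix a distribution $\nu$ on $\eta\mathbb Z\cap[-M,0]$, known to both players.

1. The hider chooses at most $J$ needles, with heights in $\eta\mathbb Z\cap(0,M]$. Independently, each needle of height $h$ is placed in a box drawn from $p_h$ and receives a uniform *batch number* in $[B]$.
2. Every box $\ell$ starts at depth $x_\ell=0$. In one move, the searcher increases some $x_\ell$ by $1/B$. It then sees the heights of the needles in that box with batch number $Bx_\ell$.
3. The searcher moves adaptively, may randomize, and stops when it wishes.

For a word $v$ of length less than $d$, let $x_v$ be the largest depth of a box with prefix $v$. Define

$$
\mathrm{time}(x)=\frac1m\sum_{|v|<d}x_v\sum_\theta\nu(\theta)p_\theta(v),
\qquad
\mathrm{cost}(x)=\frac1m\sum_{|v|<d}x_v\sum_\theta\nu(\theta)|\theta|\,p_\theta(v).
$$

Let $h^*$ be the greatest height and $f$ the greatest uncovered height, each taken as zero if there is none. The searcher pays

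$$
\mathrm{Loss}=h^*-f\,\bigl(1-\mathrm{time}(x)\bigr)+\mathrm{cost}(x)\ \in[0,3ML].
$$

We write

$$
\Gamma_k(\nu)=\min_{\text{searcher}}\ \max_{\text{hider}}\ \mathbb E[\mathrm{Loss}],
\qquad c_k=\sup_\nu\Gamma_k(\nu).
$$

In bandit terms, $\nu$ describes the bulk of the arms, and a symbol summarizes a block of time $1/m$ on one arm. A move examines one batch of arms for those whose observations spell $\ell$. The share left after the search goes to the best needle found, or to a baseline arm of drift zero.

**Theorem 2** (Lower bound from the search game). For all large $k$,

$$
\liminf\frac{R(K,T)}{\sigma\sqrt{KT}}\ge c_k-O(1/k).
$$

**Remark 1** (Approximation errors). The proof represents the reward law exactly as a mixture. Its main component depends on the drift only through the symbols. Only the $J$ needles need to fall in that component, so no error is multiplied by $K$.

### 2.3 Matching algorithm

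We begin with an index policy that gives every arm a one-time credit. In Algorithm 1, $S_i$ is the sum of the original, unscaled rewards of arm $i$, and $N_i$ is its number of pulls.

> **Algorithm 1: Credit index (CI)**
>
> 1. Pull every arm once.
> 2. In each later round, pull an arm that maximizes $\bigl(S_i+\frac\sigma2\sqrt{T/K}\bigr)/N_i$.

**Lemma 3.** There is $n_0=n_0(\sigma)$ such that CI has regret at most $2\sigma\sqrt{KT}$ for every $K$ and $T\ge n_0K$.

For $S\subset[K]$, let $\mathrm{Select}(S)$ run CI on $S$ with horizon $k^{-4}T$ and return the arm pulled in a uniformly random round. We use it to find a baseline arm. Separate calls and steps always use fresh samples.

> **Algorithm 2: Pilot**
>
> 1. Call $\mathrm{Select}([K])$ $k$ times. Let $S$ be the union of the outputs and a uniformly random set of $\lceil4^{-k}K\rceil$ arms.
> 2. Set $i_0=\mathrm{Select}(S)$.
> 3. Pull $i_0$ for time $\sqrt K$. Clip its empirical drift to $[0,\sqrt n/\sigma]$, add $3/k$, and call the result $z$.

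We call a quantity *negligible* if it is at most $e^{-\Omega(k)}+o(1)$. This property is preserved under multiplication by a polynomial in $k$. In particular, $J\eta$ is negligible.

**Lemma 4.** The pilot uses share at most $2k^{-3}+o(1)$ and has normalized regret $O(1/k)+o(1)$. Let $\mathcal A$ be the event that

$$
|z-\theta_{i_0}|\le4/k,\qquad \theta^*-z\le M/2,\qquad \#\{i:\theta_i>z-1/k\}\le J.
$$

Then $\mathbb E\bigl[(1+|\theta^*-z|+|\theta_{i_0}-z|)\mathbf 1_{\mathcal A^c}\bigr]$ is negligible.

After the pilot, we subtract $z/n$ from each scaled reward, so that all drifts are measured from $z$. Two further operations connect the bandit to the game.

*Opening a block.* Pull the arm $\lfloor n/m\rfloor$ times. Let $\hat V$ be the sum of the squared deviations of these rewards from their average. Add independent $\mathcal N(0,(1/m-\hat V)^+)$ noise to their sum. Record the symbol containing the result, or a fixed symbol if there is none.

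*Inspecting an arm.* Pull it until its reward sum falls below $-k^2$ or time $\sqrt K$ has elapsed. If the sum never falls below $-k^2$, round the empirical drift down to $\eta\mathbb Z$. If the result lies in $(0,M]$, report a needle of that height.

> **Algorithm 3: Search and commit**
>
> 1. Run the pilot.
> 2. Pull each arm for time $k^{-4}$, but discard it as soon as its reward sum at time $s$ falls below $-Ms/2-k^{-2}$.
> 3. Sample $\lceil K^{1/3}\rceil$ arms uniformly with replacement. Record $-M$ for a discarded arm. Pull any other sampled arm for time $\sqrt K$ and record its empirical drift, clipped to $[-M,0]$ and rounded down to $\eta\mathbb Z$. Let $\nu$ be the empirical law of the records.
> 4. Give the arms independent uniform batch numbers, and follow an optimal searcher for $\Gamma_k(\nu)$. When it raises $x_\ell$ to $b/B$, take each undiscarded arm of batch $b$. Open blocks while its word is a proper prefix of $\ell$, and inspect it if its word equals $\ell$. Pass the reported heights to the searcher.
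> 5. When the searcher stops, or more than $J$ needles have been reported, commit to the highest reported needle. If there is none, commit to $i_0$.

**Theorem 5** (Performance of Algorithm 3). For all large $k$, the worst-case normalized regret of Algorithm 3 is at most $c_k+O(1/k)+o(1)$.

### 2.4 Optimality

**Theorem 6** (Existence and universality). The limit $c_*=\lim_{k\to\infty}c_k$ exists, satisfies $|c_*-c_k|=O(1/k)$, and is a computable real number. For every class $\mathcal P$ as above,

$$
R(K,T)=(c_*+o(1))\,\sigma\sqrt{KT}\qquad\text{as }K\to\infty,\ T/K\to\infty .
$$

**Remark 2** (Knowledge of the reward family). The games do not depend on $\mathcal P$ or $\sigma$. Thus knowing that sub-Gaussian rewards are Gaussian, or that bounded rewards are Bernoulli, does not improve the leading term.

## 3 Explicit constants

### 3.1 Cumulative regret of the index policy

The games are too large to solve in practice. We bound $c_*$ through a sharper analysis of Algorithm 1. Define

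$$
F(D)=De^{-D}\int_{1/2}^D\frac{e^s}{s^2}\,ds,\qquad D\ge1/2 .
$$

**Theorem 7** (Performance of CI). The worst-case normalized regret of CI is at most $\frac12(1+\sup F)+o(1)$, and $\frac12(1+\sup F)<1.06$. Consequently, $0.902<c_*<1.06$.

### 3.2 Simple regret

Under the simple regret, continuing to search after finding a needle forfeits no reward. The single-needle bound then turns out to be exact.

**Theorem 8** (Minimax simple regret). For every class $\mathcal P$ as above,

$$
r(K,T)=(1+o(1))\,\sigma\sqrt{\frac{K}{eT}}\qquad\text{as }K\to\infty,\ T/K\to\infty .
$$

The algorithm consists of the pilot followed by one sequential test per arm.

## 4 Conclusion

The minimax regret of stochastic bandits with many arms has a universal leading constant, which is the limiting value of a search game. For the simple regret, the constant is $e^{-1/2}$. The following questions remain.

- **The value of $c_*$.** We do not know whether it has a closed form, or whether a simple policy attains it.
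- **The speed of convergence.** We bound $|c_k-c_*|$, but do not quantify the error in terms of $K$ and $T$.
- **Unknown horizons.** Our algorithms use $T$, and anytime algorithms may have different constants.

## Appendix A Notation table

| Symbol | Meaning |
|---|---|
| $n$ | $T/K$, the number of pulls per unit of time |
| $\theta_i,\ \Delta_i,\ W_i$ | drift, gap and noise of arm $i$ |
| $k$ | accuracy parameter |
| $M,\ \eta$ | range and mesh of the drift grid |
| $1/m,\ d,\ L$ | block duration, length of a box, and $d/m$ |
| $J,\ B$ | maximum number of needles, number of batches |
| $p_\theta,\ \nu$ | law of a symbol, law of the bulk drifts |
| $x_\ell,\ h^*,\ f$ | depth of a box, greatest height, greatest uncovered height |
| $i_0,\ z,\ \mathcal A$ | baseline arm, reference drift, good event of the pilot |

## Appendix B Proofs

### B.1 Additional lemma

**Lemma 9.** Let $W$ be the noise of an arm, and let $\beta,y,s_0>0$.

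(a) We have $\mathbb P[\exists s:W(s)\le-y-\beta s]\le e^{-2\beta y}$ and $\mathbb P[\exists s\ge s_0:|W(s)|\ge\beta s]\le2e^{-\beta^2s_0/2}$.

(b) If $\tau$ is an integrable stopping time, then $\mathbb EW(\tau)=0$. The increment of $W$ that ends at $\tau$ has mean absolute value $O((\mathbb E\tau/n)^{1/4})$.

(c) Let $\tau=\min\{s:W(s)-\beta s<-y\}$. For fixed $y$ and $\beta_0>0$, uniformly over $\beta\ge\beta_0$, the moment $\mathbb E\tau^2$ is bounded and $y/\beta\le\mathbb E\tau\le y/\beta+o(1)$.

*Proof.* For (a), apply Ville's inequality to the supermartingale $\exp(-2\beta W(s)-2\beta^2s)$. The second bound follows by applying the first to $\pm W$ with slope $\beta/2$ and intercept $\beta s_0/2$.

Part (b) follows from Wald's identity. For its second claim, the fourth powers of all increments up to $\tau$ have expected sum $n\,\mathbb E\tau\cdot O(n^{-2})$.

For (c), part (a) gives $\mathbb P[\tau>s]\le2e^{-\beta_0^2s/8}$ for $s\ge2y/\beta_0$, which bounds the moments. By (b), $\beta\,\mathbb E\tau=\mathbb E[\beta\tau-W(\tau)]$ lies between $y$ and $y+\beta/n+o(1)$. ∎

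The time that an algorithm spends on arm $i$ is a stopping time for $W_i$ once we condition on all other randomness. We will also use the following consequence of (a): for any $K$ noise processes,

$$
\zeta:=\max_i\frac{|W_i(\sqrt K)|}{\sqrt K}\quad\text{satisfies}\quad\mathbb E\zeta^2=o(1).\tag{1}
$$

### B.2 Proof of Theorem 1

In this proof and the next, we use Gaussian or Bernoulli arms with means $1/2+\sigma\theta/\sqrt n$. We subtract $1/2$ from the rewards, so that the drift is $\theta$.

Let all drifts be zero under $\mathbb P_0$, and let $\mathbb P_i$ raise the drift of arm $i$ to $h$. One pull of arm $i$ contributes $(1+o(1))h^2/(2n)$ to the divergence from $\mathbb P_0$ to $\mathbb P_i$.

Let $I$ be any arm chosen after $t\le T$ rounds, and put $\bar p=K^{-1}\sum_i\mathbb P_i[I=i]$. The chain rule, data processing and convexity give

$$
\mathrm{kl}(1/K,\bar p)\le(1+o(1))\frac{h^2t}{2T},
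$$

where $\mathrm{kl}$ is the binary relative entropy. The left side is at least $(1-1/K)\log\frac1{1-\bar p}-o(1)$. Hence, uniformly in $t$,

$$
1-\bar p\ge e^{-h^2t/(2T)}-o(1).
$$

Summing over the rounds, the normalized regret averaged over $\mathbb P_1,\dots,\mathbb P_K$ is at least

$$
h\int_0^1e^{-h^2s/2}\,ds-o(1)=\frac{2(1-e^{-h^2/2})}h-o(1).
$$

The choice $h=1.585$ gives more than $0.902$. For the simple regret, take $I=\hat I$, $t=T$ and $h=1$. ∎

### B.3 Proof of Theorem 2

Fix $k$, $\nu$ and a bandit algorithm. We construct a searcher whose expected loss is at most the algorithm's worst-case normalized regret plus $O(1/k)+o(1)$. Write $\pi(v)=\sum_\theta\nu(\theta)p_\theta(v)$, which is positive for every word $v$.

**Step 1: reduction to symbols.** Let $P_\theta$ be the law of a block of $\lfloor n/m\rfloor$ scaled rewards, and let $Y$ be their sum. In both reward families,

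$$
\frac{dP_\theta}{dP_0}=\exp\Bigl(\theta Y-\frac{\theta^2}{2m}+o(1)\Bigr)
$$

uniformly over outcomes and $|\theta|\le M$. In the Bernoulli case, this follows by expanding $\log(1\pm\theta/\sqrt n)$.

Let $\gamma_\theta(a)$ be the $\mathcal N(\theta/m,1/m)$ probability of a symbol $a$. On $\{Y\in a\}$, the likelihood ratio is at least $(1-o(1))e^{-M\eta}\gamma_\theta(a)/\gamma_0(a)$. Moreover, $P_0[Y\in a]\to\gamma_0(a)$, and Chebyshev's inequality gives $\gamma_\theta(a)\ge(1-\eta)p_\theta(a)$. Thus, for large $n$, we have the inequality of measures

$$
P_\theta\ge(1-3M\eta)\sum_ap_\theta(a)\,P_0[\,\cdot\mid Y\in a].
$$

Put $\delta=3dM\eta$. An arm of drift $\theta$ can therefore be generated exactly as follows. With probability $\delta$ it is *flagged*, and its first $d$ blocks come from a residual law that depends on $\theta$. Otherwise it receives a box drawn from $p_\theta$, and each block is drawn from $P_0[\,\cdot\mid Y\in a]$ for the corresponding symbol $a$. All later rewards are drawn using $\theta$.

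**Step 2: the searcher.** The searcher simulates the algorithm. It gives arm $K$ drift zero. For each other arm, it independently draws a drift from $\nu$, a flag and, if unflagged, a box. Let $\omega$ consist of these variables and the seeds for generating rewards and running the algorithm.

When the algorithm starts a block of an unflagged arm whose earlier symbols spell $v$, with $|v|<d$, we call this an *expansion at $v$*. If the new symbol is $a$, the arm *arrives at* $va$.

Give needle $j$ a label $\lambda_j$ uniform on $((b_j-1)/B,b_j/B]$, where $b_j$ is its batch number. The searcher can draw this label when the needle is uncovered, and unconditionally $\lambda_j$ is uniform on $(0,1]$. If the needle has height $h_j$ and box $\ell_j$, define its *rank* as

$$
\rho_j=\lceil\lambda_jK\pi(\ell_j)\rceil .
$$

At the $\rho$-th arrival at a box $\ell$, the searcher digs until $x_\ell\ge\min\{1,\rho/(K\pi(\ell))\}$. This uncovers every needle in $\ell$ of rank $\rho$. If there is one, the searcher replaces the arriving arm's drift by its height, breaking ties arbitrarily. The rewards in the arm's first $d$ blocks do not use its drift, so they need no revision. The searcher stops after round $T$.

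**Step 3: comparison with a bandit instance.** Fix the hider's heights. After the run, let the unfinished unflagged arms arrive at their boxes in index order. Call the outcome *valid* if the pairs $(\ell_j,\rho_j)$ are distinct and each corresponds to an arrival. The number of unflagged arms with box $\ell$, divided by $K\pi(\ell)$, tends to $1-\delta$ in probability. Therefore

$$
\mathbb P[\text{invalid}]\le J\delta+o(1),
$$

which is negligible.

A valid outcome assigns the needles to distinct arms $i_j$. Given $\omega$, these arms determine the run and hence the ranks. So each tuple $(i_j)$ has conditional probability at most

$$
\prod_j\frac{p_{h_j}(\ell_j)}{K\pi(\ell_j)},\tag{2}
$$

where $\ell_j$ is the box of arm $i_j$.

Now consider a true random instance. Arm $K$ has drift zero, the needles occupy uniformly random distinct arms in $[K-1]$, and the other drifts are independent with law $\nu$. Generate its rewards as in Step 1. To define $\omega$, give each unflagged needle an unused drift drawn from the posterior of $\nu$ given its box.

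On the event that no needle is flagged, the law of $(\omega,(i_j))$ in this instance has density at least (2), with respect to the simulated law of $\omega$ times counting measure. The same $(\omega,(i_j))$ produces the same run in both models, and regret is nonnegative. Hence

$$
\mathbb E\bigl[\text{simulated normalized regret}\cdot\mathbf 1_{\text{valid}}\bigr]\le\text{worst-case normalized regret}.\tag{3}
$$

**Step 4: comparison with the loss.** Let $e_v$ and $A_v$ count the expansions and arrivals at $v$ during the $T$ rounds. Define

$$
\tilde t=\frac1{mK}\sum_ve_v,\qquad
\tilde c=\frac1{mK}\sum_{\text{expansions}}|\text{drift of the expanded arm in }\omega| .
$$

On a valid outcome, the best drift is $h^*$. A needle that has arrived at its box has drift at most $f$. The other needles use total time at most $JL$. Each arm leaves at most one block partly unused. Thus the arms that are not needles use share at least $\tilde t-1/m-o(1)$, and contribute at most $-\tilde c+M/m+o(1)$ to $K^{-1}\sum_i\theta_is_i$. The simulated normalized regret is therefore at least

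$$
h^*-f(1-\tilde t)+\tilde c-\frac{2M}m-o(1).\tag{4}
$$

The boxes and labels of the needles are independent of $\omega$. Given them and the past of the run, an arm expanded at $v$ has drift law $\nu(\theta)p_\theta(v)/\pi(v)$, and its next symbol is $a$ with probability $\pi(va)/\pi(v)$. There are at most $K$ expansions at $v$, so orthogonality of martingale increments gives

$$
\mathbb E\Bigl|A_{va}-\frac{\pi(va)}{\pi(v)}e_v\Bigr|\le\sqrt K .
$$

Apply this along the path from $v$ to each box $\ell$ with prefix $v$, using $e_w\le A_w$ at the intermediate words. Since $x_\ell\le A_\ell/(K\pi(\ell))+1/B$, we obtain

$$
x_v\le\frac{e_v}{K\pi(v)}+\frac1B+\xi_v,\qquad \xi_v\ge0,\quad\mathbb E\xi_v=o(1).
$$

As $\sum_{|v|<d}\pi(v)=d$, it follows that

$$
\mathbb E\bigl(\mathrm{time}(x)-\tilde t\bigr)^+\le\frac LB+o(1),
\qquad
\mathbb E\,\mathrm{cost}(x)\le\mathbb E\tilde c+\frac{ML}B+o(1).
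$$

Combine these bounds with (3) and (4). Expression (4) is bounded by $3ML$, so invalid outcomes contribute a negligible amount. Also $M/m=ML/B=1/k$. The searcher does not depend on the hider's choice, and there are finitely many choices. Hence

$$
\Gamma_k(\nu)\le\liminf\frac{R(K,T)}{\sigma\sqrt{KT}}+O(1/k).
$$

Take the supremum over $\nu$. ∎

### B.4 Proof of Lemma 3

In scaled units, the index of arm $i$ after time $s$ is $\theta_i+(W_i(s)+1/2)/s$, and it is infinite at $s=0$. Fix a best arm $i^*$, and let $U$ be the positive part of $\theta^*$ minus the infimum of its index over all $s$. Lemma 9(a) gives

$$
\mathbb P[U>u]\le e^{-u}.\tag{5}
$$

Let $X$ be the positive part of $\theta^*$ minus the lowest index at which any pull is made. Then $X\le U$. Let $Z\le1$ be the share of the arms other than $i^*$.

Just before the last pull of arm $i$, its time $s=s_i-1/n$ satisfies

$$
\Delta_is\le\tfrac12+Xs+W_i(s).
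$$

Sum over $i\ne i^*$, and use Lemma 9(b), $\sum_is_i=K$ and $\Delta_i\le\sqrt n/\sigma$. This gives

$$
\text{normalized regret}\le\tfrac12+\mathbb E[XZ]+O(n^{-1/4})+\frac1{\sigma\sqrt n}.\tag{6}
$$

Since $\mathbb E[XZ]\le\mathbb EU\le1$, the right side is at most $2$ for large $n$. ∎

### B.5 Proof of Lemma 4

Write $\theta_S=\max_{i\in S}\theta_i$. By Lemma 3, the expected drift of $\mathrm{Select}(S)$ is at least $\theta_S-2k^2\sqrt{|S|/K}$. This is also the expected average drift pulled during that call.

Let $G$ be the smallest gap among the first $k$ outputs. Markov's inequality and independence give $\mathbb P[G>u]\le(2k^2/u)^k$. Hence $\mathbb P[G>4k^2]\le2^{-k}$ and $\mathbb EG^2=O(k^4)$. For the last call,

$$
\mathbb E[\theta_S-\theta_{i_0}]\le2k^22^{-k}+o(1),\qquad\theta^*-\theta_S\le G.\tag{7}
$$

Each of the $k+1$ calls has share $k^{-4}$ and expected gap $O(k^2)$, and Step 3 has share $o(1)$. This proves the claims on share and regret.

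The set $S$ misses the $J$ best arms with probability at most $(1-4^{-k})^J\le e^{-k}$. So, outside an event of negligible probability, all of the following hold:

- $S$ contains one of the $J$ best arms.
- $G\le4k^2$ and $\theta_S-\theta_{i_0}\le1/k$.
- $2/k\le z-\theta_{i_0}\le4/k$.

These imply $\theta_S\le z-1/k$, and hence $\mathcal A$ when $k\ge8$. The expectation bound follows from (7) and the Cauchy–Schwarz inequality applied to $G$ and $z-\theta_{i_0}$. ∎

### B.6 Proof of Theorem 5

All drifts are now measured from $z$. By the preceding proof, $\mathbb E|\theta^*|=O(k^2)$. We let Steps 4 and 5 together run for a full share of $1$. This can only increase the regret, because each round contributes a nonnegative amount. The *cost* of spending time $s$ on an arm of drift $\theta$ is $(-\theta)^+s/K$.

**Screening and estimation.** Just before its last pull in Step 2, arm $i$ satisfies $-\theta_is\le Ms/2+k^{-2}+W_i(s)$. By Lemma 9(b), the normalized regret of this step is at most

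$$
k^{-4}\bigl(\mathbb E|\theta^*|+M/2\bigr)+k^{-2}+o(1)=O(1/k)+o(1).
$$

A fixed arm of nonnegative drift is discarded with probability at most $e^{-M/k^2}=e^{-k}$.

Call an arm *stray* if $\theta_i<-M$ and it is not discarded. This requires $W_i(k^{-4})\ge|\theta_i|k^{-4}/4$, which has probability at most $2\exp(-\theta_i^2/(32k^4))$. In Steps 3 and 4, a stray arm receives expected time at most $L+k^3+o(1)$, by Lemma 9(c). Thus the expected share and cost of stray arms in these steps are negligible. The rest of Step 3 has regret $o(1)$.

Let $\bar\theta_i$ be $-M$ if arm $i$ is discarded, and $\theta_i$ clipped to $[-M,0]$ otherwise. Each record in Step 3 estimates the corresponding $\bar\theta_i$ with mean error at most $\eta+o(1)$. Hence the expected $1$-Wasserstein distance between $\nu$ and the empirical law of $(\bar\theta_i)_{i\le K}$ is at most $\eta+o(1)$.

**The law of the symbols.** Consider any sequence of reward laws whose variances, divided by $\sigma^2$, converge to some $\alpha\le1$. Their centered fourth moments are bounded. Thus the centered block sum converges in law to $\mathcal N(0,\alpha/m)$, and $\hat V\to\alpha/m$ in probability. After the added noise, the limit is $\mathcal N(0,1/m)$.

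By a subsequence argument, the symbol of any arm with $|\theta|\le M$ has a law within $\eta+o(1)$ of $p_\theta$ in total variation. We also have

$$
\mathrm{TV}(p_\theta,p_{\theta'})\le|\theta-\theta'|+2\eta.\tag{8}
$$

**The needles.** Draw every arm's $d$ symbols, batch number and inspection samples in advance, independently. Define $\zeta$ by (1) from the inspection samples. Call an undiscarded arm a needle if its inspection would report one.

On $\mathcal A\cap\{\zeta\le\eta\}$, every needle has nonnegative drift within $2\eta$ of its height. Hence there are at most $J$ needles. If $\theta^*\ge1/k$, a fixed best arm is discarded or crosses the inspection boundary with probability at most $e^{-k}+e^{-2k}$. Therefore

$$
\mathbb E\bigl[(\theta^*-h^*)^+\mathbf 1_{\mathcal A\cap\{\zeta\le\eta\}}\bigr]=O(1/k)+o(1).\tag{9}
$$

Condition on Steps 1–3 and the inspection samples, and suppose that this event holds. The heights are then fixed. The boxes and batch numbers of the needles have a joint law within $O(Jd\eta)+o(1)$ of their law in the game. Let $x$, $f$ and $\mathrm{Loss}$ refer to the search played to completion. Since the searcher is optimal and $\mathrm{Loss}\le3ML$, the conditional expectation satisfies

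$$
\mathbb E[\mathrm{Loss}]\le c_k+\text{negligible}.\tag{10}
$$

**The share and cost of the search.** Call an undiscarded arm *ordinary* if $\theta_i\in[-M,0]$. Arm $i$, with batch number $b_i$, opens a block after the word $v$ only if $v$ is a prefix of its box and $b_i\le Bx_v$. For $j=0$ and $j=1$, respectively, the share and cost of the ordinary arms' blocks are thus at most

$$
\Phi_j(x)=\frac1{mK}\sum_{i\text{ ordinary}}|\theta_i|^j\sum_{|v|<d}\mathbf 1\{v\text{ is a prefix of the box of }i,\ b_i\le Bx_v\}.
$$

For each fixed $x$, this is an average of independent bounded terms, given Steps 1–3. There are finitely many $x$, so $\Phi_j$ is uniformly within $o(1)$ of its mean, in expectation.

In that mean, replace the symbol laws by $p_{\theta_i}$ and add the nonnegative terms for the remaining arms with drifts $\bar\theta_i$. Then replace the empirical law of the $\bar\theta_i$ by $\nu$, using (8). Each replacement has negligible expected error. Consequently,

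$$
\mathbb E\max_x\bigl(\Phi_0(x)-\mathrm{time}(x)\bigr)^+
\quad\text{and}\quad
\mathbb E\max_x\bigl(\Phi_1(x)-\mathrm{cost}(x)\bigr)^+
$$

are negligible.

On $\mathcal A$, the arms with drift above $-1/k$ use share at most $J(L+\sqrt K)/K=o(1)$ in Step 4. Any other inspection takes expected time at most $k^3+o(1)$, by Lemma 9(c). Its samples are independent of the decision to begin it. At most $2K/L$ inspections begin, because each follows time $L-o(1)$ spent on blocks. Hence inspections have expected share $O(k^{-4})+o(1)$ and expected cost $O(1/k)+o(1)$.

**Combining the bounds.** Let $\varphi\le1$ be the share of Step 4. On $\mathcal A\cap\{\zeta\le\eta\}$, the arm of Step 5 has drift at least $f-4/k$. The normalized regret of Steps 4 and 5 is then at most

$$
\theta^*-f(1-\varphi)+\frac4k+\text{cost of Step 4}.
$$

This also holds if the search is interrupted, since then $\varphi=1$. By the preceding paragraphs and $f\le M$, the display is at most $(\theta^*-h^*)+\mathrm{Loss}$ plus terms of mean $O(1/k)+o(1)$. Now apply (9) and (10).

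Outside $\mathcal A\cap\{\zeta\le\eta\}$, the regret of these steps is at most $|\theta^*|+M+|\theta_{i_0}|+\zeta$ plus the cost of stray arms in Step 4. Its contribution is negligible by Lemma 4 and (1). Adding the regret of Steps 1–3 completes the proof. ∎

### B.7 Proof of Theorem 6

Theorems 2 and 5 give an absolute constant $C$ such that, for all large $k$,

$$
c_k-\frac Ck\le\liminf\frac{R(K,T)}{\sigma\sqrt{KT}}\le\limsup\frac{R(K,T)}{\sigma\sqrt{KT}}\le c_k+\frac Ck .
$$

The two middle terms do not depend on $k$. They are therefore equal, and $c_k$ converges to their common value with error at most $C/k$.

Finally, $\Gamma_k(\nu)$ is the value of a finite matrix game whose entries are affine in $\nu$ with computable coefficients. A finite net of distributions $\nu$ thus approximates $c_k$ to any given accuracy, so $c_*$ is computable. ∎

### B.8 Proof of Theorem 7

We keep the notation of Section B.4 and improve the bound on $\mathbb E[XZ]$ in (6). Fix $\varepsilon\in(0,1/2)$ and an integer $J_0$ with $e^{-\varepsilon J_0}\le\varepsilon$. Among the arms other than $i^*$, call the $J_0$ best *leading* and the rest *trailing*. Let $g$ be the largest gap of a leading arm.

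**A floor for the index.** Let $V$ be the minimum, over leading arms, of $\theta^*$ minus the infimum of the arm's index. Every pull has index at least $\theta^*-V$. By Lemma 9(a) and independence, $\mathbb P[V>g+\varepsilon]\le\varepsilon$.

For a trailing arm and $u\le g-\varepsilon$, let $\tau_i(u)$ be the first time its index falls below $\theta^*-u$. Lemma 9(c) gives, uniformly in $u$,

$$
\frac1K\sum_{i\text{ trailing}}\mathbb E\tau_i(u)=q(u)+o(1),
\qquad q(u):=\frac1K\sum_{i\text{ trailing}}\frac1{2(\Delta_i-u)} .
$$

Let $w$ be the largest $u\le g-\varepsilon$ with $q(u)\le1+\varepsilon$. There are two cases.

- If $w=g-\varepsilon$, then $V\le w+2\varepsilon$ with probability at least $1-\varepsilon$.
- Otherwise $q(w)=1+\varepsilon$. Chebyshev's inequality gives $\sum_i\tau_i(w)>K$ with probability $1-o(1)$. Then some trailing arm has index at least $\theta^*-w$ in every round.

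Put $v=(\min\{V,w\})^+$. In both cases, there is an event $\mathcal E$ of probability at least $1-\varepsilon-o(1)$ on which $X\le v+2\varepsilon$. By Lemma 9(a), we may also require on $\mathcal E$ that every leading index stay within $\varepsilon/2$ of its drift from time $\sqrt K$ on. Both $v$ and $\mathcal E$ are independent of $U$. In particular, $\mathcal E^c$ contributes at most $\varepsilon+o(1)$ to $\mathbb E[XZ]$.

**The share of the other arms.** Suppose that $\mathcal E$ holds and $U<v-\varepsilon$. The infimum of each leading index is below $\theta^*-U-\varepsilon$, and the index varies by at most $\varepsilon$ after time $\sqrt K$. It therefore falls below $\theta^*-U$ by time $\sqrt K$, after which that arm is never pulled. Hence

$$
Z\le o(1)+\frac1K\sum_{i\text{ trailing}}\tau_i(U).
$$

Given $(U,V)$, the right side has mean $q(U)+o(1)$. With $\alpha_i=1/(2(\Delta_i-w))$, we have

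$$
\frac1{2(\Delta_i-U)}=\frac{\alpha_i}{1+2(w-U)\alpha_i}.
$$

This is increasing and concave in $\alpha_i$ and vanishes at zero. Jensen's inequality and $v\le w$ give

$$
q(U)\le\frac{1+\varepsilon}{1+2(v-U)}.
$$

Define $\psi_v(u)=u/(1+2(v-u))$ for $0\le u\le v$, and $\psi_v(u)=v$ for $u\ge v$. If $v-\varepsilon\le U\le v$, then $XZ\le U\le(1+2\varepsilon)\psi_v(U)$. If $U>v$ and $\mathcal E$ holds, then $XZ\le\psi_v(U)+2\varepsilon$. Since $\psi_v(U)\le U$ and $\mathbb EU\le1$, the three cases give

$$
\mathbb E[XZ]\le\mathbb E\,\psi_v(U)+O(\varepsilon)+o(1).
$$

By (5) and the substitution $s=v+1/2-u$,

$$
\mathbb E[\psi_v(U)\mid v]\le\int_0^v\frac{(1+2v)e^{-u}}{(1+2(v-u))^2}\,du=\tfrac12F(v+1/2).
$$

Insert this into (6) and let $\varepsilon\to0$. This proves the first claim.

**The numerical bound.** Differentiation gives $F'(D)=(1-(D-1)F(D))/D$. Whenever $(D-1)F(D)=1$, the derivative of $(D-1)F(D)$ equals $F(D)>0$. Thus this function crosses $1$ at most once, and only upward.

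An antiderivative of $e^s/s^2$ is

$$
-\frac1s+\log s+\sum_{j\ge2}\frac{s^{j-1}}{(j-1)\,j!}.
$$

It gives $\int_{1/2}^{1.895}e^ss^{-2}\,ds<3.91$. Also $1.895\,e^{-1.895}<0.285$, so $0.895\,F(1.895)<1$. Hence $F$ increases up to $1.895$. At every later point where $F'\ge0$, we have $F(D)\le1/(D-1)\le1/0.895$. Therefore

$$
\tfrac12(1+\sup F)\le\tfrac12(1+1/0.895)<1.06 .
$$

Theorems 1 and 6 now give the bounds on $c_*$. ∎

### B.9 Proof of Theorem 8

The lower bound is in Theorem 1. For the upper bound, run the pilot, measure drifts from $z$, and put $y=1/2-1/k$.

Pull each arm afresh until its reward sum at time $s$ falls below $s/2-y$, or time $\sqrt K$ has elapsed. An arm *passes* if it never falls below this line. Recommend the passing arm with the highest empirical drift. If no arm passes, or the budget runs out, recommend $i_0$.

On $\mathcal A$, all but $J$ arms have negative drift. By Lemma 9(c), each of their tests takes expected time at most $2y+o(1)$, with bounded second moment. The other tests use share $o(1)$. So the tests use share at most $1-1/k$ with probability $1-o(1)$, and together with the pilot they fit within the budget.

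Define $\zeta$ by (1) from the test samples. Every passing arm has drift at least $-\zeta$. Thus the gap of the recommendation is always at most

$$
(\theta^*)^++|\theta_{i_0}|+\zeta,
$$

and $\mathcal A^c$ contributes a negligible amount by Lemma 4. If a best arm passes and the budget suffices, the gap is at most $2\zeta$.

A best arm of drift $h\ge0$ fails with probability at most $e^{-2y(h-1/2)}$. This is Lemma 9(a) for $h>1/2$ and is trivial otherwise. The expected gap is therefore at most

$$
\sup_{h\ge0}he^{-2y(h-1/2)}+O(1/k)+o(1)=\frac{e^{y-1}}{2y}+O(1/k)+o(1).
$$

As $k\to\infty$, the main term tends to $e^{-1/2}$. One unit of drift corresponds to $\sigma\sqrt{K/T}$ in mean reward, which proves the theorem. ∎
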